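# Average Case Analysis of Learning a Domain Theory: A Birthday Law for Every Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, for every distribution of instances, how many examples an efficient algorithm needs to learn a conjunctive domain theory from separate lessons. Each concept is a conjunction of literals over surface features and earlier concepts, and each example is labeled for one concept. Up to polynomial changes in the size and accuracy parameters, the answer is a birthday bound: the number of draws after which the same instance starts to appear in two lessons. A variant of Bruner's Wholist attains this bound without knowing the distribution. Under a subexponential Learning With Errors assumption, no polynomial-time algorithm does better, even one designed for the distribution.

The lower bound rests on a stronger fact. Every small circuit has a correct conjunctive theory whose lessons can be simulated from the circuit's outputs alone, provided that no positive instance is repeated. Learning from separate lessons is therefore intractable even when the features are independent and uniform, although two labels per instance make it easy.

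KEYWORDS: Machine Learning, Average Case Analysis, Domain Theories, Foundational Examples, Hardness of Learning

## 1 Introduction

This paper analyzes the acquisition of a domain theory whose concepts are each taught by their own examples. Sarrett and Pazzani [1] call these *foundational* examples, in contrast to *performance* examples of the final task. They computed the expected accuracy of three algorithms that use one or both kinds. In their analysis the unknown part of each rule is a conjunction of surface features, and the features are independent with known probabilities. They proposed two further steps: richer representations, and removing the need to know the distribution. We allow a rule to mention any earlier concept, and we allow the distribution to be arbitrary and unknown.

This creates a new difficulty. An example of one concept does not show the values of the concepts in its rule. The learner can predict them from rules learned earlier, but each wrong prediction then corrupts the later lessons.

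One way around the difficulty is to wait until the same instance happens to appear in two lessons. This looks very wasteful, since with $d$ uniform features it takes about $2^{d/2}$ examples. We prove that efficient algorithms can do essentially nothing better, whatever the distribution.

There are three results:

1. An algorithm that waits for repetitions learns every theory. Its sample size is governed by one quantity, the *birthday number* of the distribution (Theorem 1).
2. Every efficiently computable concept has a theory whose foundational examples, until an instance repeats, reveal no more than performance examples do (Theorem 2).
3. For every distribution, every efficient learner needs about as many examples as the birthday number (Theorem 3). This characterizes the distributions under which theories are learnable in polynomial time (Theorem 4).

The first result is unconditional, and the others use a cryptographic assumption. Some assumption is needed. A theory of size $s$ is described by $O(s^2)$ bits, so a learner that could find a consistent theory would need only $O(s^2/\epsilon)$ performance examples [2]. Such a learner is efficient if P = NP.

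Section 2 gives the framework. Section 3 presents and analyzes the algorithms, and Section 4 compares our learner with all efficient learners.

## 2 An Overview of the Approach

### 2.1 Framework for Learning

An *instance* is a vector $x\in\{0,1\}^d$ of surface features. A *theory* is a sequence of concepts $g_1,\dots,g_L$. The rule for $g_m$ is a conjunction of any number of literals. A literal is a surface feature or an earlier concept, possibly negated. Empty and contradictory conjunctions supply the constants.

The *size* of the theory is $s=d+L$. The last concept is the performance concept, and the others are foundational. Any Boolean circuit can be written as a theory of proportional size, and a theory of size $s$ has a circuit of size $O(s^2)$.

An *example* of $g_m$ is a pair $(x,g_m(x))$, with $x$ drawn from a distribution $D$. The examples of one concept form its *lesson*. The learner knows $d$, $L$ and the order of the concepts, and it may choose the concept for each new example.

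The learner outputs a circuit. Its *error* is the probability under $D$ that the circuit disagrees with $g_L$. Learning to accuracy $\epsilon$ means achieving error at most $\epsilon$ with probability at least $2/3$.

### 2.2 The Birthday Number

For a set $R$ of instances with $D(R)>0$, let

$$b(R)=\Big(\sum_{x\in R}D(x)^2\Big)^{-1/2}.$$

Two independent draws are the same member of $R$ with probability $b(R)^{-2}$. Repetitions within $R$ therefore begin after about $b(R)$ draws. Note that $1/b(R)\le D(R)$.

Call $R$ *$s$-describable* if it is the set of positive instances of a concept in some theory of size at most $s$. For $s>d$ and $0<\epsilon\le1$, the *birthday number* is

$$B_D(s,\epsilon)=\max\{\,b(R): R\text{ is $s$-describable and }D(R)\ge\epsilon\,\}.$$

It is the waiting time for a repetition in the slowest region that is both simple and significant. It is nondecreasing in $s$ and nonincreasing in $\epsilon$.

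### 2.3 Assumptions

The analysis uses the following assumptions:

- All instances are drawn independently from one distribution $D$, which is otherwise unrestricted.
- All labels come from a theory of the form above.
- For the lower bounds only, the Learning With Errors (LWE) problem [3] is hard in the sense stated next.

For a dimension $\ell$, let $q$ be the least power of two that is at least $\ell^5$. An *LWE sample* for a secret $\sigma\in\mathbb Z_q^\ell$ is a vector $(a,\langle\sigma,a\rangle+e)\in\mathbb Z_q^{\ell+1}$. Here $a$ is uniform, and $e$ is a discrete Gaussian of width $\ell$ conditioned on $|e|\le\ell^2$.

**LWE assumption.** *There is a constant $\gamma\in(0,1/2)$ with the following property. For all large $\ell$, no circuit of size $2^{\ell^{1/2+\gamma}}$ distinguishes $\ell^3$ samples for a uniform secret from $\ell^3$ uniform vectors with advantage greater than $2^{-\ell^{1/2+\gamma}}$.*

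The best known attacks in this parameter range take time $2^{\Omega(\ell)}$.

Given a size parameter $S$, call two experiments *indistinguishable* if the following holds for every polynomial $p$ and all large $S$. No randomized algorithm with time and advice $p(S)$ accepts them with probabilities that differ by more than $1/p(S)$. The threshold on $S$ does not depend on the particular circuits or distributions involved. The algorithm may also receive independent draws from any fixed distribution, because the most helpful draws can be put in its advice.

The LWE assumption gives one-way functions, and hence *pseudorandom functions* [4], [5]. These are keyed functions from $\{0,1\}^S$ to $\{0,1\}^S$, with circuits of size polynomial in $S$. With a random key they are indistinguishable, as oracles, from a uniformly random function. We pad their inputs and truncate their outputs as needed.

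## 3 The Algorithms

This section presents three algorithms:

- PAIRED-WHOLIST learns a theory from repeated instances.
- ENCODE splits a circuit into a public computation and a few secret conjunctions.
- CONCEAL uses ENCODE to build a theory that is useless without repeated instances.

### 3.1 PAIRED-WHOLIST

Wholist [6] starts with the most specific conjunction and drops each literal that is false in a positive example. PAIRED-WHOLIST does the same for every rule. It uses the value of an earlier concept only when that value has actually been observed.

```
Input:  A lesson of labeled examples for each of g_1, ..., g_L.
Output: Rules h_1, ..., h_L, to be evaluated in this order.

PAIRED-WHOLIST
  begin
    For m = 1 to L
      Let h_m contain every literal on x_1..x_d, g_1..g_(m-1);
      For each positive example x in lesson m
        Drop from h_m each surface literal that is false at x;
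        For each i < m such that x also occurs in lesson i
          Drop from h_m the literal on g_i that is false at x;
  end
```

The running time is polynomial in the length of the input, and no information about $D$ is used.

### 3.2 PAIRED-WHOLIST Model

We use the following notation:

- A *candidate* is a pair $(m,y)$, where $y$ is a literal initially in $h_m$. There are at most $2s^2$ candidates.
- $R(m,y)$ is the set of instances at which, in the true theory, $g_m$ is true and $y$ is false. One extra rule defines it, so it is $(s+1)$-describable.

**Lemma 1** *If the learned theory gives a wrong value to some concept at $x$, then $x\in R(m,y)$ for a candidate $(m,y)$ that was not dropped.*

**Proof:** Let $g_m$ be the first concept with a wrong value at $x$. All inputs of $h_m$ are then correct. A literal of the true rule is never dropped, so $h_m$ cannot be true when $g_m$ is false. Hence $g_m$ is true and some literal remaining in $h_m$ is false. □

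**Lemma 2** *Two independent samples of $n\ge b(R)$ instances each have a member of $R$ in common with probability at least $1/4$.*

**Proof:** Let $X$ count the pairs $(i,j)$ for which instance $i$ of the first sample and instance $j$ of the second are the same member of $R$. Its mean is $\theta=n^2/b(R)^2\ge1$. Two such pairs share both indices, one index, or neither. Therefore

$$E[X^2]\le\theta+2n^3\sum_{x\in R}D(x)^3+\theta^2\le\theta+2\theta^{3/2}+\theta^2\le4\theta^2 .$$

By the Cauchy–Schwarz inequality, $\Pr(X>0)\ge\theta^2/E[X^2]\ge1/4$. □

These two lemmas give the upper bound.

**Theorem 1** *Let $D$ be any distribution, and let the true theory have size $s$. Suppose that every lesson contains*

$$\Big\lceil B_D\Big(s+1,\frac{\epsilon}{2s^2}\Big)\Big\rceil\cdot\Big\lceil4\ln\frac{2s^2}{\delta}\Big\rceil$$

*examples. With probability at least $1-\delta$, PAIRED-WHOLIST outputs a theory that is correct on all concepts, except on a set of instances of probability at most $\epsilon$.*

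**Proof:** Write the displayed product as $n\cdot K$, and divide each lesson into $K$ batches of $n$ examples. Consider a candidate with $D(R(m,y))\ge\epsilon/(2s^2)$. Then $n\ge b(R(m,y))$.

If $y$ is a literal on $g_i$, it is dropped whenever corresponding batches of lessons $m$ and $i$ share a member of $R(m,y)$. By Lemma 2 this has probability at least $1/4$ for each pair of batches. If $y$ is a surface literal, it suffices that the batch of lesson $m$ contains a member of $R(m,y)$, which is at least as likely.

The candidate therefore survives with probability at most $(3/4)^K\le\delta/(2s^2)$. With probability at least $1-\delta$, every surviving candidate has $D(R(m,y))<\epsilon/(2s^2)$. Lemma 1 then bounds the error by $\epsilon$. □

Suppose instead that a teacher deliberately labels the same instance for two concepts. Lemma 1 then shows that $O((s^2/\epsilon)\log(s/\delta))$ instances for each pair of concepts suffice under every distribution.

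### 3.3 ENCODE

For the lower bound we cannot choose the distribution, so no secret can be placed in the instances. The theory must create all of the difficulty itself. The first step is to evaluate a secret circuit by a public computation, leaving only a few conjunctions secret.

Say that a bit vector $z$ *avoids* a set $J$ if $z_j=0$ for all $j\in J$. This condition is a conjunction of negated bits.

**Lemma 3** *Assume LWE, and fix a constant $a$. For all large $S$ and all $d\le S$, there are a power of two $w$ with $2\le w\le S$ and a circuit $E$, of size polynomial in $S$, with $r\le S^2$ outputs and the following property. For every circuit $F:\{0,1\}^d\to\{0,1\}$ of size at most $S^a$, a randomized procedure ENCODE$(F)$ returns a string $\pi$ and sets $J_v\subseteq\{1,\dots,r\}$, $v\in\mathbb Z_w$, such that:*

1. *For every $x$, the vector $E(\pi,x)$ avoids no $J_v$ if $F(x)=0$, and exactly one $J_v$ if $F(x)=1$.*
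2. *The string $\pi$, given without the sets, is indistinguishable from a uniform string.*

**Proof:** The first four steps are a known form of homomorphic encryption [7]–[10], used in a very small dimension. The last step turns its decryption into conjunctions.

*Parameters.* Put $\lambda=\lceil\log_2S\rceil$ and $\ell=\lfloor\lambda^{2-\gamma}\rfloor$. Since $(2-\gamma)(1/2+\gamma)>1$, the quantity $2^{\ell^{1/2+\gamma}}$ exceeds every polynomial in $S$. So $\ell^3$ LWE samples of dimension $\ell$ are indistinguishable from uniform vectors, relative to $S$.

Let $\nu=(\ell+1)\log_2q$. For $c\in\mathbb Z_q^{\ell+1}$, let $\mathrm{bits}(c)\in\{0,1\}^\nu$ be its binary expansion. Let $G$ be the matrix of powers of two with $G\,\mathrm{bits}(c)=c$.

*Selection.* A *key* is a vector $\tau=(-\sigma,1)$ with $\sigma$ uniform. A vector $c$ *holds* the bit $\beta$ under $\tau$, with noise $\eta$, if

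$$\langle\tau,c\rangle=\beta q/2+e\pmod q,\qquad |e|\le\eta .$$

When $\eta<q/4$, the bit is 1 exactly when $\langle\tau,c\rangle\in[q/4,3q/4)$. The vector $\bar\beta=(0,\dots,0,\beta q/2)$ holds $\beta$ under every key, with no noise.

An *encryption* of $\beta$ under $\tau$ is a matrix $C=C_0+\beta G$, where the $\nu$ columns of $C_0$ are LWE samples for $\sigma$. Define

$$\mathrm{Sel}(C,c_0,c_1)=c_0+C\,\mathrm{bits}(c_1-c_0).$$

Each column of $C_0$ has inner product at most $\ell^2$ in absolute value with $\tau$. Hence

$$\langle\tau,\mathrm{Sel}(C,c_0,c_1)\rangle=\langle\tau,c_\beta\rangle+e',\qquad|e'|\le\nu\ell^2.\tag{1}$$

*Evaluation.* Fix a universal circuit of two-input NAND gates, of polynomial size, that computes $F(x)$ from $x$ and a description of $F$. Give each node an independent key. The string $\pi$ lists the following matrices:

- For each description node, an encryption of its bit under its own key.
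- For each gate, encryptions under its own key of the $2\nu$ bits of its two predecessors' keys.

From $\pi$ and $x$, the circuit $E$ computes for every node a vector that holds the node's value under the node's key, with noise below $q/4$. For an input $x_j$ it uses $\bar x_j$. For a description node with matrix $C$ it uses $\mathrm{Sel}(C,\bar0,\bar1)$.

Consider a gate whose predecessors already have vectors $c'$ and $c''$. With these vectors fixed, the gate's value is a function of the $2\nu$ bits of the predecessors' keys. A layered branching program of length $2\nu$ and width $2q$ computes this function. It accumulates the first inner product modulo $q$, remembers the decoded bit, and then accumulates the second.

Assign to each final state of this program the vector $\bar\beta$ of its output. Working backward, assign to each other state the vector $\mathrm{Sel}(C,c_0,c_1)$. Here $C$ encrypts the key bit read at that state, and $c_0,c_1$ belong to its two successors. By (1) and induction, the vector of each state holds the output reached from that state. At the initial state the noise is at most

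$$2\nu^2\ell^2=O(\ell^4\log^2\ell)<q/4 .$$

This vector is assigned to the gate.

*Security.* Visit the nodes in reverse topological order, replacing each node's matrices by uniform matrices. When a node is reached, all encryptions of its key have already been replaced, since they belong to its successors. Its key is then used only to generate the at most $2\nu^2\le\ell^3$ LWE samples in its own matrices. Replacing those samples by uniform vectors makes the matrices uniform. There are polynomially many nodes, so property 2 follows.

*The sets.* Let $\tau$ and $c$ be the key and vector of the output node. Cut both into $k$ corresponding pieces $\tau^{(i)}$ and $c^{(i)}$. Each piece has $\lfloor\lambda/\log_2q\rfloor$ coordinates, except that the last may be shorter. Then

$$k=O(\lambda^{1-\gamma}\log\lambda),\qquad q^k=2^{o(\lambda)} .$$

The output of $E$ has one bit for each piece $i$ and each possible value $\alpha$ of that piece. This bit is 1 exactly when $c^{(i)}=\alpha$. There are $r\le k2^\lambda\le S^2$ such bits.

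The *signature* of $c$ is $(\langle\tau^{(i)},c^{(i)}\rangle)_{i\le k}\in\mathbb Z_q^k$. A signature is *accepting* if the sum of its entries modulo $q$ lies in $[q/4,3q/4)$. There are $w=q^k/2\le S$ accepting signatures, and we number them by $\mathbb Z_w$.

Let $J_v$ consist of the pairs $(i,\alpha)$ for which $\langle\tau^{(i)},\alpha\rangle$ differs from entry $i$ of signature $v$. Then $E(\pi,x)$ avoids $J_v$ exactly when $c$ has signature $v$. This proves property 1. □

### 3.4 CONCEAL

#### 3.4.1 CONCEAL Algorithm

Lemma 3 does not yet give a hard theory. If "avoids $J_v$" were a concept, Wholist would learn it from its lesson. The theory must reveal that some set is avoided while hiding which one.

We hide the index by shifting it by a pseudorandom *pad* in $\mathbb Z_w$. However, the theory must compute the pad, which takes another secret computation, which needs another pad.

This regress ends because the value 0 costs nothing to compute. We represent 0 by the situation in which no set is avoided, so there is no index to hide. A random pad is 0 with probability $1/w$, and from that point on no further pads are needed.

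Let $f$ be a circuit of size at most $S$ with $d\le S$ inputs. The construction uses this notation:

- $H=2wS$ is the number of levels.
- $\rho_1,\dots,\rho_H:\{0,1\}^d\to\mathbb Z_w$ are independent pseudorandom functions. We add a uniform constant to each, as part of its key, so that $\rho_m(x)$ is exactly uniform for each fixed $x$.
- The pads are defined from the top down. First $\mu_H(x)=f(x)$, and then

$$\mu_{m-1}(x)=\begin{cases}\rho_m(x)&\text{if }\mu_m(x)\ne0,\\0&\text{if }\mu_m(x)=0.\end{cases}$$

- For $1\le m\le H$ and nonzero $t\in\mathbb Z_w$, the circuit $F_{m,t}$ tests whether $\mu_m(x)=t$. It contains $f$ and the keys of $\rho_{m+1},\dots,\rho_H$, and no other keys. Since $w\le S$, its size is at most $S^a$ for a fixed $a$.

```
Input:  A circuit f and a size bound S.
Output: A theory with performance concept P(H,1).

CONCEAL(f)
  begin
    Choose the keys of rho_1, ..., rho_H;
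    Let P(0,0) be true, and let P(0,u) be false for u <> 0;
    For m = 1 to H
      For each nonzero t
        Let (pi(m,t), J(m,t,.)) = ENCODE(F(m,t));
        Add concepts that compute z(m,t) = E(pi(m,t), x);
      Add the concepts Z, Y, W and P of level m;
  end
```

The calls to ENCODE are independent. The concepts that compute $z_{m,t}$ are called *public*. They consist of the bits of $\pi_{m,t}$, as constants, and the gates of $E$.

The other concepts of level $m$ have the following rules. Here $t\ne0$, the indices $u$ and $v$ range over $\mathbb Z_w$, and $1\le j\le r$.

$$Z_{m,t,u,j}=P_{m-1,u}\wedge z_{m,t,j},\qquad Y_{m,t,v}=\bigwedge_{u}\ \bigwedge_{j\in J_{m,t,v+u}}\neg Z_{m,t,u,j},$$

$$W_{m,t}=\bigwedge_v\neg Y_{m,t,v},\qquad P_{m,t}=\neg W_{m,t},\qquad P_{m,0}=\bigwedge_{t\ne0}W_{m,t}.$$

Every rule is a conjunction, and the theory has size polynomial in $S$. The names and order of its concepts depend only on $S$ and $d$. We list $P_{H,1}$ last.

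#### 3.4.2 CONCEAL Results

When $\mu_m(x)=t\ne0$, let $i_{m,t}(x)$ be the index of the unique set avoided by $z_{m,t}$. Square brackets denote truth values.

**Lemma 4** *Except with probability $2^{-S}$, the following hold for all instances and all indices:*

$$P_{m,u}=[\mu_m=u],\qquad W_{m,t}=[\mu_m\ne t],\qquad Z_{m,t,u,j}=[\mu_{m-1}=u]\wedge z_{m,t,j},\tag{2}$$

$$Y_{m,t,v}=[\mu_m=t\ \text{ and }\ i_{m,t}=v+\mu_{m-1}].\tag{3}$$

*In that case the performance concept equals $f$.*

**Proof:** For a fixed $x$, the event $\mu_0(x)\ne0$ requires all $H$ independent uniform values $\rho_m(x)$ to be nonzero. Its probability is at most $(1-1/w)^H\le e^{-2S}$. There are at most $2^S$ instances. So, except with probability $2^{-S}$, the pad $\mu_0$ is identically zero, and the formula for $P_{0,u}$ holds.

Suppose that $P_{m-1,u}=[\mu_{m-1}=u]$ for all $u$. The formula for $Z$ follows at once. In the rule for $Y_{m,t,v}$, all literals with $u\ne\mu_{m-1}$ are true. The remaining literals say that $z_{m,t}$ avoids $J_{m,t,v+\mu_{m-1}}$. Lemma 3 now gives (3).

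Thus some $Y_{m,t,v}$ is true exactly when $\mu_m=t$. This gives the formulas for $W$ and $P$ at level $m$. Finally, $P_{H,1}=[\mu_H=1]=f$. □

We prove secrecy against an *observer*, which is stronger than a learner because it chooses its instances. An observer may adaptively make two kinds of requests:

- It may ask for $f(x)$ at any instance $x$.
- It may *probe* an instance $x$ by asking for the value of one foundational concept at $x$.

If it probes an instance with $f(x)=1$ for a second time, the experiment stops and counts as a rejection. Requests for $f(x)$ do not count as probes.

The *simulator* answers probes without a theory. At the start it chooses all strings $\pi_{m,t}$ uniformly. On a probe of $x$ it obtains $f(x)$ and generates the pads, using fresh uniform values in place of the $\rho_m(x)$. It then answers as follows:

- A public concept is evaluated from $\pi_{m,t}$ and $x$.
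- A concept $P$, $W$ or $Z$ is evaluated by (2).
- The answer for $Y_{m,t,v}$ is 0 if $\mu_m\ne t$. Otherwise it is a fresh coin that equals 1 with probability $1/w$.

The simulator uses nothing about $f$ except its values at the probed instances.

**Theorem 2** *Assume LWE. For every circuit $f$ of size at most $S$ with $d\le S$ inputs, the experiment in which probes are answered by CONCEAL$(f)$ is indistinguishable from the experiment in which they are answered by the simulator.*

**Proof:** Let experiment 0 answer probes using the public computation and formulas (2) and (3). By Lemma 4 it differs from the real experiment with probability at most $2^{-S}$.

For $1\le n\le H$, experiment $n$ makes three changes at every level $m\le n$:

- The function $\rho_m$ is uniformly random.
- Probes of $Y_{m,t,v}$ are answered by the simulator's rule.
- The strings $\pi_{m,t}$ are uniform.

We pass from experiment $n-1$ to experiment $n$ in three steps.

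*Step 1.* The key of $\rho_n$ occurs only in the circuits $F_{m,t}$ with $m<n$. In experiment $n-1$ these circuits are no longer encoded, because their strings are uniform and their sets are unused. The experiment therefore needs only oracle access to $\rho_n$. Replace $\rho_n$ by a uniformly random function. The change is indistinguishable.

*Step 2.* Consider a probe of $Y_{n,t,v}$ at $x$. If $\mu_n(x)\ne t$, both formula (3) and the simulator's rule give 0.

Otherwise $\mu_n(x)\ne0$, which implies $f(x)=1$. This is then the only probe of $x$ that is ever answered. The pad $\mu_{n-1}(x)=\rho_n(x)$ is uniform, is independent of $i_{n,t}(x)$, and is used in no other answer. By (3), the answer is an independent coin that equals 1 with probability $1/w$. Switching to the simulator's rule at level $n$ leaves the distribution of the experiment unchanged.

*Step 3.* The sets of level $n$ are now unused. Fix the keys of $\rho_{n+1},\dots,\rho_H$, so that the circuits $F_{n,t}$ are fixed. For each nonzero $t$ in turn, the experiment can be run from $\pi_{n,t}$ without any other information about that call to ENCODE. By Lemma 3, replacing $\pi_{n,t}$ by a uniform string is indistinguishable.

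All of these experiments run in polynomial time when random functions are sampled on demand. There are polynomially many replacements, and each is covered by one of the same two security statements. Hence experiments 0 and $H$ are indistinguishable.

In experiment $H$ the random functions are consulted only at positive instances, and for only one probe of each. Their values may therefore be drawn afresh at each probe. This is exactly the simulator. □

## 4 Using the Model to Compare Algorithms

We now compare PAIRED-WHOLIST with every efficient learner. The competitor may know the distribution, receive advice about it, choose its lessons adaptively, and output any circuit. It may also have many more performance examples than foundational examples.

**Theorem 3** *Assume LWE. There is a constant $c$ such that the following holds for every polynomial $p$ and all large $s$. Let $d<s$, let $D$ be any distribution on $\{0,1\}^d$, let $1/p(s)\le\epsilon\le1$, and put $B=B_D(s,\epsilon)$. Consider any learner with time and advice at most $p(s)$ that uses at most*

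$$B/100\ \text{ foundational examples}\qquad\text{and}\qquad\epsilon B^2/100\ \text{ performance examples}.$$

*There is a theory of size at most $s^c$ on which its error under $D$ exceeds $\epsilon/10$ with probability greater than $1/3$.*

**Proof:** Choose an $s$-describable set $R$ with $D(R)\ge\epsilon$ and $b(R)=B$. Let $\phi$ be a one-bit pseudorandom function with size parameter $s$, and put

$$f(x)=[x\in R]\wedge\phi(x).$$

This function has a circuit of size $S$, for some $S\ge s$ that is a fixed polynomial in $s$. So CONCEAL$(f)$ has size at most $s^c$ for a constant $c$ that does not depend on $p$.

Let $N$ and $M$ be the learner's limits on foundational and performance examples. We may assume that both are at most $p(s)$.

Define an observer as follows. It draws $N+M$ instances from $D$ and runs the learner. It uses the first $N$ instances for probes and the other $M$ for performance examples. It then estimates the error of the learner's output against $f$, using $O(1/\epsilon^2)$ fresh instances. The estimate is within $\epsilon/20$ with probability at least $0.99$. The observer accepts if the estimate is at least $\epsilon/5$.

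First suppose that probes are answered by the simulator and that $\phi$ is a uniformly random function. The experiment can stop early only if two of the first $N$ instances are the same member of $R$. This has probability at most $N^2/(2B^2)<0.0001$.

Call a member of $R$ *seen* if it is among the $N+M$ instances. The expected total probability of the seen members is at most

$$\frac{N+M}{B^2}\le\frac1{100B}+\frac{\epsilon}{100}\le\frac{D(R)}{50}.$$

By Markov's inequality, the unseen members have total probability at least $D(R)/2$, except with probability $0.04$.

Condition on the $N+M$ instances, on the coins of the learner and simulator, and on the values of $\phi$ at the seen members. The learner's output is then fixed. Complementing $\phi$ on the unseen members exchanges those classified correctly with those classified incorrectly. So, with conditional probability at least $1/2$, at least half of their total probability is misclassified.

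It follows that, with probability at least $0.9599/2$, the experiment does not stop early and the error is at least $\epsilon/4$. The observer accepts with probability at least $0.47$.

Now replace the random function by the pseudorandom one. This is indistinguishable, because the simulated experiment uses $\phi$ only as an oracle. Next replace the simulator by CONCEAL$(f)$, applying Theorem 2 for each key of $\phi$. For large $s$, the observer still accepts with probability at least $0.46$.

Acceptance with an accurate estimate implies an error of at least $\epsilon/5-\epsilon/20>\epsilon/10$. The performance concept equals $f$ except with probability $2^{-S}$. The learner therefore fails with probability at least $0.45-2^{-S}>1/3$, on average over the choice of theory. Some theory achieves this average. □

Together, Theorems 1 and 3 identify the distributions that permit efficient learning.

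**Theorem 4** *Assume LWE, and let $D_d$ be a distribution on $\{0,1\}^d$ for each $d$. The following are equivalent:*

1. *Some algorithm learns all theories under these distributions in time polynomial in $s$ and $1/\epsilon$.*
2. *$B_{D_d}(s,\epsilon)$ is bounded by one polynomial in $s$ and $1/\epsilon$, for all $d<s$.*
3. *PAIRED-WHOLIST learns all theories under these distributions from a number of examples polynomial in $s$ and $1/\epsilon$.*

**Proof:** Theorem 1 shows that 2 implies 3, and 3 clearly implies 1.

Assume 1. Take a polynomial $p(s)\ge s$ that bounds the learner's time on theories of size at most $s^c$ with accuracy $1/(10s)$. Let $s_0$ be the threshold in Theorem 3 for this $p$.

Given $s$ and $\epsilon$, put $s'=\max(s,\lceil1/\epsilon\rceil,s_0)$ and $B'=B_{D_d}(s',1/s')$. The learner uses at most $p(s')$ examples of either kind. By Theorem 3, either $p(s')>B'/100$ or $p(s')>B'^2/(100s')$. Since $B'\ge1$, both cases give

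$$B_{D_d}(s,\epsilon)\le B'\le100\,s'p(s').$$

This proves 2. □

Three cases illustrate the law.

**Independent features.** Suppose feature $j$ is present with probability $p_j$, independently of the others. Taking $R$ to be the whole space gives

$$B_D(s,\epsilon)\ge\prod_{j=1}^d\big(p_j^2+(1-p_j)^2\big)^{-1/2}.$$

This is exponential in $d$ when the $p_j$ are bounded away from 0 and 1. Under LWE, no polynomial-time learner exists for such distributions, even when the probabilities are known exactly.

**Equally likely instances.** Suppose $D$ is uniform on $Q$ instances. Then $b(R)=\sqrt{Q/D(R)}$, so

$$\sqrt Q\le B_D(s,\epsilon)\le\sqrt{Q/\epsilon}.$$

For a small constant accuracy, $O(s^2\log s\,\sqrt Q)$ examples spread over the lessons suffice. So do $O(Q)$ performance examples, by rote memorization. On the other hand, Theorem 3 with $\epsilon=1$ shows that $\sqrt Q/100$ foundational and $Q/100$ performance examples do not suffice even together.

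Sarrett and Pazzani compared their algorithms by finding the mix of examples at which the two kinds are equally useful. For the hardest theories under these distributions, the exchange rate is quadratic. Up to factors polynomial in the size of the theory, $N$ foundational examples are worth $N^2$ performance examples.

**One common instance.** Suppose $D$ is an equal mixture of one fixed instance and the uniform distribution. Repetitions occur almost at once. However, the set of all other instances is $(d+2)$-describable, and it shows that $B_D(d+2,1/4)\ge2^{d/2}$. Repetitions must occur in every simple and significant region, which is why the definition takes a maximum over $R$.

## 5 Previous Work

The closest earlier result is that of Rivest and Sloan [11]. They showed that a circuit whose gates have a bounded number of inputs can be learned in polynomial time from one lesson per gate, under every distribution. Their learner abstains whenever it is unsure, so it never passes a wrong value to a later lesson. Kivinen [12] showed that learning of this reliable kind can need exponentially many examples, even for simple classes. That limits the method, but it does not rule out other methods. Our results differ in two ways:

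- The lower bound applies to all efficient learners, once rules may be conjunctions of unrestricted length.
- The upper and lower bounds apply to each distribution separately.

The second point connects Valiant's distribution-free model [13] with the distribution-specific model of [1]. The sample size depends on the distribution. Yet one algorithm, which ignores the distribution, is optimal for all of them up to the stated polynomial changes.

Work on chain-of-thought supervision [14] and on label hierarchies [15] obtains efficient learning when the intermediate labels are supplied together on each instance. Joshi et al. [16] study the hardness that arises for threshold steps when traces come from several different teachers. Here there is a single theory, and every one of its concepts is taught. The difficulty comes only from attaching the labels to different instances.

Kharitonov [17] proved distribution-specific hardness when only the final label is available. Klivans and Sherstov [18] obtained hardness of learning from lattice decryption. Daniely and Vardi [19] wrote a function of a few table lookups as a small union of conjunctions, and the last step of Lemma 3 uses the same device. The rest of that lemma combines Gentry's bootstrapping [7], the encryption of Gentry, Sahai and Waters [8], the evaluation of branching programs by Brakerski and Vaikuntanathan [9], and the selection operation of Chillotti et al. [10].

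Theorem 2 resembles the private circuits of Ishai, Sahai and Wagner [20]. Juma and Vahlis [21] used homomorphic encryption to protect a computation against leakage. Those constructions rely on hidden randomness or on hidden state that is refreshed. A domain theory has neither, since it is a fixed function of a visible instance. The terminating chain of pads in Section 3.4 takes their place.

Our analysis has limits. The lower bounds are conditional, and they concern polynomial-time learners. The two sides of the law differ by polynomial changes in size and accuracy. The average is over instances, while the theory is chosen in the worst case, and the theories built by CONCEAL are deep and artificial. Two questions remain:

- What is the law for $k$-CNF rules? Theorem 3 applies to any rule language that contains conjunctions, but the direct extension of PAIRED-WHOLIST needs an instance to appear in $k+1$ lessons.
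- Which natural restrictions on a theory, other than short rules or small depth, make separate lessons sufficient?

## 6 Conclusions

We have analyzed the learning of conjunctive domain theories from foundational and performance examples under an arbitrary distribution. One quantity, the birthday number, governs the number of examples that an efficient learner needs. PAIRED-WHOLIST attains it by using instances that appear in two lessons. Under LWE, no efficient algorithm improves on it beyond polynomial changes in the parameters.

Independence of the features does not remove the difficulty, and neither does knowledge of the distribution. A teacher can remove it by using the same instances in different lessons.
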